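# Generalization without Symmetrization for Distribution-free Time Series Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence-to-sequence quantile forecasters are often trained by minimizing the continuous ranked probability score. The main theorem of Park et al. (2022) bounds their excess loss by a discrepancy, a Rademacher complexity and a confidence term. Its proof, like the standard proof of such bounds, combines symmetrization, contraction and McDiarmid's inequality. We replace these tools with one short deterministic inequality for Lipschitz functions on the line, followed by Hoeffding's lemma.

The theorem is false exactly as printed. Its proof uses a two-sided discrepancy and conditionally independent training targets, and we show by counterexamples that neither can be omitted. With both made explicit, we prove the full bound and lower its confidence constant from $4$ to $2\sqrt2$. The same argument covers arbitrarily dependent targets at the cost of one additional term.

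## 1 INTRODUCTION

A probabilistic forecaster is fitted on one time window and used on the next. Its error therefore depends on the sampling noise in the first window and on how the process changes between the two. Park et al. (2022, Theorem 1) quantify both effects for multi-horizon quantile forecasters trained with the continuous ranked probability score (CRPS). Their bound involves the complexity of the quantile functions themselves, with the loss removed.

The usual route to such a bound has three stages. McDiarmid's inequality compares a supremum with its expectation. Symmetrization introduces a second sample and random signs. Contraction then removes the loss. Each stage needs its own proof, and the first two rely on independence.

In this paper, we give a direct argument. We bound a supremum of sums of Lipschitz functions by evaluating each function at an explicit point, its *pivot*, computed from the preceding functions (in Section 3). The excess loss is then at most twice the Rademacher complexity plus a scalar martingale and the discrepancy, which yields the theorem (in Section 4). We also show why the printed statement needs correction (in Section 5). Complete proofs are in Appendix A and use no result of Park et al.

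### 1.1 Related Works

**Theoretical Analysis on Forecasting.** Kuznetsov and Mohri (2015) treat non-stationary processes through a discrepancy built from one-step conditional losses, an idea we borrow in Section 4.2. Mariet and Kuznetsov (2019) analyze sequence-to-sequence (Seq2Seq) models with a two-sided discrepancy. Dombry and Zaoui (2024) bound the estimation error of CRPS minimization for i.i.d. data and compact parametric families by a covering argument.

**Rademacher Bounds.** The simplest earlier route we know to the corrected theorem is the three-stage argument above (McDiarmid, 1989; Ledoux and Talagrand, 1991; Bartlett and Mendelson, 2002). We keep one of its devices, the replacement of one coordinate at a time, which is familiar from proofs of contraction (see also Meir and Zhang, 2003).

**Regret Inequalities.** Our strategy comes from online learning. Rakhlin and Sridharan (2017) derive martingale tail bounds from deterministic regret inequalities, and Lugosi and Neu (2023) derive generalization bounds in this way. Up to scaling, our pivot is the difference of two optima used by the minimax forecaster (Chung, 1994; Cesa-Bianchi et al., 1997), in the random-playout form of Cesa-Bianchi and Shamir (2011) and Rakhlin et al. (2012). Those forecasters handle convex losses, whereas the centered losses needed here are not convex. Rakhlin et al. (2011) control Lipschitz losses with adversarial labels by the classical Rademacher complexity, using symmetrization and contraction. Our contribution is a direct verification of the pivot inequality without convexity, and the resulting proof of the forecasting bound.

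## 2 PRELIMINARIES

### 2.1 Quantile Regression

The quantile loss at level $\alpha\in(0,1)$ is $\rho_\alpha(u)=u(\alpha-\mathbf 1\{u<0\})$. The CRPS of a quantile function $q$ at a target $z$ is
$$
L(q,z)=\mathbb E_\alpha\, 2\rho_\alpha(z-q(\alpha)),
$$
where $\mathbb E_\alpha$ denotes integration over $(0,1)$. Since $2\rho_\alpha(u)=|u|+(2\alpha-1)u$ and $\mathbb E_\alpha(2\alpha-1)=0$,
$$
L(q,z')-L(q,z)=\mathbb E_\alpha\big[\,|z'-q(\alpha)|-|z-q(\alpha)|\,\big]. \tag{1}
$$

### 2.2 Quantile Regression in Time Series Forecasting

There are $m$ series with targets $Z_{i,t}$ and covariates $\xi_{i,t}$, and the forecast horizon is $\tau$. A model $\theta\in\Theta$ maps an input $x$ to quantile functions $q_\theta^t(\cdot\mid x)$, and $\mathcal Q$ denotes the class of these maps. The test and backtest inputs are
$$
x_i=(z_{i,1:T},\xi_{i,1:T+\tau}),\qquad x_i^{-\tau}=(z_{i,1:T-\tau},\xi_{i,1:T}).
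$$

Let $N=m\tau$. Number the training pairs $(i,t)$, $T-\tau<t\le T$, chronologically as $j=1,\dots,N$, and write
$$
Z_j=Z_{i,t},\qquad q_j^\theta=q_\theta^t(\cdot\mid x_i^{-\tau}).
$$
The empirical, backtest and test losses are
$$
\begin{aligned}
\hat{\mathcal L}(\theta)&=\frac1N\sum_{j=1}^N L(q_j^\theta,Z_j),\\
\mathcal L^{-\tau}(\theta)&=\frac1N\sum_{i=1}^m\sum_{t=T-\tau+1}^{T}\mathbb E\big[L(q_\theta^t(\cdot\mid x_i^{-\tau}),Z_{i,t})\bigm| x_i^{-\tau}\big],\\
\mathcal L(\theta)&=\frac1N\sum_{i=1}^m\sum_{t=T+1}^{T+\tau}\mathbb E\big[L(q_\theta^t(\cdot\mid x_i),Z_{i,t})\bigm| x_i\big].
\end{aligned}
$$
Park et al. write the last two as $\mathcal L(\theta\mid\mathcal D_{\rm test}^{-\tau})$ and $\mathcal L(\theta\mid\mathcal D_{\rm test})$. Let $\hat\theta$ minimize $\hat{\mathcal L}$ and let $\theta^*$ minimize $\mathcal L$.

From now on, probabilities are conditional on all the backtest inputs, so each $q_j^\theta$ is non-random. As usual, losses are taken to be finite, and minimizers and suprema to be measurable.

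### 2.3 Hoeffding's Lemma

If $M$ has mean zero and lies in an interval of length $b$, then (Hoeffding, 1963)
$$
\mathbb E e^{\lambda M}\le e^{\lambda^2b^2/8}\qquad\text{for all }\lambda\in\mathbb R. \tag{2}
$$
Indeed, $\log\mathbb E e^{\lambda M}$ and its derivative vanish at $0$. Its second derivative is the variance of a distribution on the same interval, hence at most $b^2/4$.

## 3 PIVOT INEQUALITY

Let $V\subset\mathbb R^N$ be nonempty and bounded, and let $g_1,\dots,g_N:\mathbb R\to\mathbb R$ be $2$-Lipschitz. Write $\mathbb E_\sigma$ for the average over $\sigma\in\{-1,1\}^N$. For each $\sigma$ and $k$, define
$$
A_k^\pm=\sup_{v\in V}\Big[\sum_{j<k}g_j(v_j)\pm2v_k+2\sum_{j>k}\sigma_jv_j\Big],
\qquad c_k=\frac{A_k^+-A_k^-}{4}.
$$
The pivot $c_k$ does not depend on $g_k,\dots,g_N$.

**Lemma 1.** *The pivots satisfy*
$$
\sup_{v\in V}\sum_{j=1}^N g_j(v_j)\le 2\,\mathbb E_\sigma\sup_{v\in V}\sum_{j=1}^N\sigma_jv_j+\sum_{j=1}^N\mathbb E_\sigma\, g_j(c_j).
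$$

If the $g_j$ are random and each is centered given its predecessors, the last sum is a martingale.

## 4 GENERALIZATION ERRORS

**Assumption 1.** The targets satisfy $|Z_{i,t}|\le D$.

**Assumption 2.** Given the backtest inputs, the training targets are independent, and each $Z_{i,t}$ follows its conditional law given $x_i^{-\tau}$.

Park et al. state Assumption 1. They use Assumption 2 implicitly when applying McDiarmid's inequality and symmetrization to the $m\tau$ training targets.

### 4.1 Conditional Generalization Error

**Definition 1.** The Rademacher complexity of $\mathcal Q$, given the backtest inputs, is
$$
\mathfrak R_N(\mathcal Q)=\mathbb E_\alpha\mathbb E_\sigma\sup_\theta\frac1N\sum_{j=1}^N\sigma_j\,q_j^\theta(\alpha).
$$

Park et al. define this complexity for real-valued classes and leave the role of $\alpha$ unspecified. We average over it, as the CRPS does. Taking a supremum over $\alpha$, or inserting absolute values, only enlarges the quantity. Our proof also applies unchanged if each $j$ receives its own independent uniform level.

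**Definition 2.** The one-sided temporal discrepancies are
$$
\Delta_+=\sup_\theta\,[\mathcal L(\theta)-\mathcal L^{-\tau}(\theta)],\qquad
\Delta_-=\sup_\theta\,[\mathcal L^{-\tau}(\theta)-\mathcal L(\theta)].
$$
The two-sided discrepancy is $\Delta=\max(\Delta_+,\Delta_-)=\sup_\theta|\mathcal L(\theta)-\mathcal L^{-\tau}(\theta)|$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$
\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le\Delta_++\Delta_-+2\mathfrak R_{m\tau}(\mathcal Q)+\frac{2\sqrt2\,D}{\sqrt{m\tau}}\sqrt{\log\frac1\delta}. \tag{3}
$$
*In particular, on the same event,*
$$
\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le2\Delta+2\mathfrak R_{m\tau}(\mathcal Q)+\frac{4D}{\sqrt{m\tau}}\sqrt{\log\frac1\delta}. \tag{4}
$$

Inequality (4) is the bound of Park et al. Their statement has $\Delta_+$ in place of $\Delta$, but their proof uses it to control an absolute value, which requires $\Delta$. The theorem places no bound on the forecasts, so it covers their incremental (spline) quantile functions with unbounded tails.

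**Remark.** Table 1 compares the ingredients of the proofs. Combined with (1), the standard route can also reach the constants in (3), so the gain lies in the argument. The proof of Lemma 1 is no longer than the usual proof of contraction alone, and it makes the ghost sample and the Doob decomposition unnecessary. It also implies the contraction inequality: take $g_j=2\varepsilon_j\varphi_j$, with $\varphi_j$ $1$-Lipschitz and $\varepsilon_j$ independent signs, and average over $\varepsilon$.

| Ingredient | Park et al. | Standard route | This paper |
|---|---|---|---|
| Telescoping over the horizon | Yes | No | No |
| Ghost sample and symmetrization | Yes | Yes | No |
| Doob martingale of a supremum (McDiarmid) | Yes | Yes | No |
| Coordinate-wise comparison | Contraction | Contraction | Lemma 1 |
| Hoeffding's lemma | Yes | Yes | Yes |

*Table 1: Ingredients of each proof once the cited tools are unfolded.*

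### 4.2 Generalization Error under Dependence

Without Assumption 2, define
$$
\tilde{\mathcal L}(\theta)=\frac1N\sum_{j=1}^N\mathbb E\big[L(q_j^\theta,Z_j)\bigm|Z_1,\dots,Z_{j-1}\big],
\qquad
\Gamma=\sup_\theta|\tilde{\mathcal L}(\theta)-\mathcal L^{-\tau}(\theta)|.
$$
Thus $\Gamma$ measures how much earlier training targets change the expected loss on later ones. It vanishes under Assumption 2, but need not be small in general.

**Corollary 1.** *Under Assumption 1 alone, (3) and (4) hold with probability at least $1-\delta$ after adding $2\Gamma$ to their right-hand sides.*

## 5 COUNTEREXAMPLES

### 5.1 Setup

Take $m=1$, $T=2\tau$, $D=1$ and $\delta=e^{-4}$, with no covariates and $Z_{1,t}=0$ for $t\le\tau$.

In the first two examples, $\tau=400$ and the class consists of the constant forecasts $q_\theta\equiv\theta\in\{0,1\}$. These do not depend on $\alpha$, so the treatment of $\alpha$ in Definition 1 plays no role. Here $L(q_\theta,z)=|z-\theta|$ and
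$$
2\mathfrak R_N(\mathcal Q)=\mathbb E_\sigma\Big|\frac1N\sum_j\sigma_j\Big|\le\frac1{20}.
$$
The last two terms of (4) therefore sum to at most $9/20$.

### 5.2 Results

**A One-sided Discrepancy Is Insufficient.** Let all training targets equal $-1$ and all test targets equal $1$. Both assumptions hold. At $\theta=0,1$, the backtest losses are $1,2$ and the test losses are $1,0$. Hence $\Delta_+=0$, $\hat\theta=0$ and $\theta^*=1$. The excess loss is $1>9/20$, so the printed theorem fails with probability one.

**Dependence Cannot Be Ignored.** Let all training targets equal $W$ and all test targets equal $W'$, where $W,W'$ are independent Bernoulli$(3/4)$ variables. At $\theta=0,1$, both $\mathcal L$ and $\mathcal L^{-\tau}$ take the values $3/4,1/4$, so $\Delta=0$. With probability $1/4>\delta$ we have $W=0$. Then $\hat\theta=0$ and the excess loss is $1/2>9/20$. Thus (4) fails under Assumption 1 alone.

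**The Level Cannot Be Averaged inside the Supremum.** Now let $\tau\to\infty$, and let the training and test targets be i.i.d. Bernoulli$(1/4)$. For $\theta\in\{0,1\}^\tau$, let the forecast at horizon step $j$ be $-\theta_j$ for $\alpha\le1/2$ and $\theta_j$ otherwise. Every forecast has mean zero, so moving $\mathbb E_\alpha$ inside the supremum in Definition 1 would give complexity zero. Also $\Delta=0$.

The loss at $z\in\{0,1\}$ is $z$ if $\theta_j=0$, and $1/2$ if $\theta_j=1$. Hence $\hat\theta_j=Z_j$ and $\theta^*=0$. The excess loss $\frac1{4\tau}\sum_jZ_j$ tends to $1/16$ in probability, while the bound would tend to zero.

## 6 DISCUSSION

We have proved the conditional generalization bound of Park et al., with its two necessary corrections, from one deterministic inequality and Hoeffding's lemma. The argument uses the Seq2Seq structure in one place: all forecasts in the training window are fixed once the backtest inputs are known. Autoregressive models that are fed observed training targets lack this property, and we leave them for future work.

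---

# Supplementary Material

## A Proofs of Generalization Errors

### A.1 Proof of Lemma 1

For $0\le k\le N$, let
$$
S_k=\mathbb E_\sigma\sup_{v\in V}\Big[\sum_{j\le k}g_j(v_j)+2\sum_{j>k}\sigma_jv_j\Big].
$$
Fix $k\ge1$ and $\sigma$, and put $a(v)=\sum_{j<k}g_j(v_j)+2\sum_{j>k}\sigma_jv_j$. By the choice of $c_k$, the two inequalities $a(v)\pm2v_k\le A_k^\pm$ read
$$
a(v)\pm2(v_k-c_k)\le\tfrac12(A_k^++A_k^-).
$$
Since $g_k(v_k)\le g_k(c_k)+2|v_k-c_k|$, it follows that
$$
a(v)+g_k(v_k)\le\tfrac12(A_k^++A_k^-)+g_k(c_k).
$$
Take the supremum over $v$ and average over $\sigma$. The term $\frac12(A_k^++A_k^-)$ is the average over $\sigma_k$ of the supremum defining $S_{k-1}$, so
$$
S_k\le S_{k-1}+\mathbb E_\sigma\, g_k(c_k).
$$
Summing over $k$ proves the lemma. ∎

### A.2 Proof of Theorem 1

We may assume $\mathfrak R_N(\mathcal Q)<\infty$. Then, for almost every $\alpha$, the set
$$
V_\alpha=\{(q_1^\theta(\alpha),\dots,q_N^\theta(\alpha)):\theta\in\Theta\}
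$$
is bounded, because $\sum_j\sigma_jv_j$ is bounded above on it for each of the $2^N$ sign vectors.

**Step 1: Reduction to a Martingale.** Let
$$
\mu_j(u)=\mathbb E|Z_j-u|,\qquad g_j(u)=\mu_j(u)-|Z_j-u|.
$$
Each $g_j$ is $2$-Lipschitz, is bounded by $2D$ in absolute value, and has mean zero at every fixed $u$. In (1), set $z=Z_j$ and integrate $z'$ against the law of $Z_j$. Summing over $j$ gives, for all $\theta$,
$$
N\big[\mathcal L^{-\tau}(\theta)-\hat{\mathcal L}(\theta)\big]=\mathbb E_\alpha\sum_j g_j(q_j^\theta(\alpha)). \tag{5}
$$
Fix a non-random $\theta$. Using $\hat{\mathcal L}(\hat\theta)\le\hat{\mathcal L}(\theta)$ and (5), and then Lemma 1 on $V_\alpha$, we obtain
$$
\begin{aligned}
N\big[\mathcal L^{-\tau}(\hat\theta)-\mathcal L^{-\tau}(\theta)\big]
&\le\mathbb E_\alpha\sum_j\big[g_j(q_j^{\hat\theta}(\alpha))-g_j(q_j^\theta(\alpha))\big]\\
&\le2N\,\mathfrak R_N(\mathcal Q)+\sum_jM_j,
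\end{aligned}
$$
where
$$
M_j=\mathbb E_\alpha\mathbb E_\sigma\big[g_j(c_j)-g_j(q_j^\theta(\alpha))\big].
$$

**Step 2: Concentration.** Given $Z_1,\dots,Z_{j-1}$, the pivot $c_j$ is a fixed function of $(\alpha,\sigma)$. Hence $M_j$ has conditional mean zero and is a $2$-Lipschitz function of $Z_j\in[-D,D]$. It therefore ranges over an interval of length at most $4D$, and (2) gives
$$
\mathbb E\big[e^{\lambda M_j}\bigm|Z_1,\dots,Z_{j-1}\big]\le e^{2\lambda^2D^2}.
$$
If $D=0$, every $M_j$ vanishes. Otherwise, iterating this bound and applying Markov's inequality yields, for $s>0$,
$$
\Pr\Big(\sum_jM_j>s\Big)\le\inf_{\lambda>0}e^{-\lambda s+2N\lambda^2D^2}=e^{-s^2/(8ND^2)}.
$$
Take $s=D\sqrt{8N\log(1/\delta)}$. In both cases, with probability at least $1-\delta$,
$$
\mathcal L^{-\tau}(\hat\theta)-\mathcal L^{-\tau}(\theta)\le2\mathfrak R_N(\mathcal Q)+D\sqrt{\frac{8\log(1/\delta)}N}. \tag{6}
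$$

**Step 3: Transfer to the Test Window.** Choose non-random $\theta_n$ with $\mathcal L^{-\tau}(\theta_n)\downarrow\inf\mathcal L^{-\tau}$. The events on which (6) fails for $\theta_n$ increase with $n$, so their union has probability at most $\delta$. Outside this union, (6) holds with $\inf\mathcal L^{-\tau}$ in place of $\mathcal L^{-\tau}(\theta)$. By Definition 2,
$$
\mathcal L(\hat\theta)\le\mathcal L^{-\tau}(\hat\theta)+\Delta_+,
\qquad
\mathcal L(\theta^*)\ge\inf\mathcal L^{-\tau}-\Delta_-.
$$
Subtracting gives (3). Since $\Delta_++\Delta_-\le2\Delta$ and $2\sqrt2\le4$, (4) follows. ∎

### A.3 Proof of Corollary 1

Define $\mu_j$ using the conditional law of $Z_j$ given $Z_1,\dots,Z_{j-1}$. Then (5) holds with $\tilde{\mathcal L}$ in place of $\mathcal L^{-\tau}$. Both $\mu_j$ and $c_j$ are determined by $Z_1,\dots,Z_{j-1}$, so, given these variables, $M_j$ is still centered and $2$-Lipschitz in $Z_j$.

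Steps 1 and 2 therefore prove (6) for $\tilde{\mathcal L}$. By the definition of $\Gamma$, this implies (6) for $\mathcal L^{-\tau}$ with $2\Gamma$ added on the right. Step 3 applies unchanged. ∎
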